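# Minimal excitation for distributed estimation of exponentially decaying infinite-order models: one input under feedback, several inputs in open loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much excitation a network needs to estimate a linear dynamic model with infinitely many parameters. The coefficients decay exponentially at an unknown rate, and the noise is conditionally sub-Gaussian. For single-input impulse response models under arbitrary feedback, with inputs of subexponential growth, we construct a distributed estimator that converges almost surely whenever the smallest eigenvalue of the input Gram matrix of each fixed order tends to infinity, however slowly. The logarithmic margin in the Lai–Wei condition is thus unnecessary. The result extends to single-input ARX(∞) models if one agent, whose input may be zero, runs in open loop with polynomially bounded signals and nondegenerate noise. With Gaussian noise, the condition is necessary for every estimator and almost every plant. For the same models with $l$ inputs in open loop, a corresponding condition is sufficient, and it is necessary for deterministic inputs and Gaussian noise. Whenever a network satisfies it, at most $l$ of its agents already do. For two inputs under feedback, this condition is not sufficient for any estimator.

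## I. Introduction

Models with infinitely many parameters describe dynamic systems without a prior choice of order. When several agents observe such a system, their inputs often come from controllers, so the regressors are neither independent nor stationary. A basic question is how rich these inputs must be for the network to recover the model.

In finite dimensions the benchmarks are classical. Let $\lambda_{\min}(t)$ and $\lambda_{\max}(t)$ be the extreme eigenvalues of the Gram matrix. For deterministic regressors, $\lambda_{\min}(t)\to\infty$ gives strong consistency of least squares [1]. Under feedback, Lai and Wei [2] require in addition
$$\log\lambda_{\max}(t)/\lambda_{\min}(t)\to0, \tag{1}$$
and they show by example that this cannot be relaxed for least squares with general regressors. Xie, Zhang and Guo [3] obtained a cooperative version of (1).

Infinite-order models were treated by Guo, Huang and Hannan [4], and more recently in [5], [6]. Gan, Xie, Liu and Zhang [7] developed a distributed theory, continued in [8]. For exponentially decaying coefficients and polynomially bounded signals, [7, Theorem 5.3] gives strong consistency if
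$$p_t\log t\,/\,\lambda_{\min}(G_t(p_t))\to0. \tag{2}$$
Here $G_t(p)$ is the network Gram matrix of the first $p$ regressor entries; we omit a fixed delay and a ridge term. The dimension is $p_t=[\log^\alpha t]$ with $\alpha>1$, or $p_t=[t^\alpha]$ with $0<\alpha<1$. Condition (2) is presented there as the counterpart of the weakest finite-dimensional condition, and as evidence that a network can succeed when none of its agents can.

These results leave open what is actually necessary, and how much cooperation can add. We answer both questions for the models listed below by using a feature that (1) and (2) ignore: the regressors of a dynamic system are shifts of one signal, so the filters that suppress this signal can be multiplied together. All results assume exponentially decaying coefficients and conditionally sub-Gaussian noise. The contributions are as follows.

- For single-input impulse response models with subexponential inputs, divergence of the smallest eigenvalue at each **fixed** order suffices under **arbitrary feedback** (Theorem 5.1). No rate is required. The same holds for single-input ARX(∞) models if one agent runs in open loop with polynomially bounded signals and nondegenerate noise. To our knowledge, the result is new even for finite impulse responses (Corollary 5.1).
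- With $l$ inputs in open loop, it suffices for the same models that no nonzero exponentially decaying filter maps the inputs of all agents into $\ell^2$ (Theorem 5.2).
- With Gaussian noise these conditions are necessary: for every plant if the inputs are deterministic, and for almost every plant under single-input feedback (Theorem 5.3). With two inputs under feedback, sufficiency fails for every estimator (Theorem 5.4).
- If a network satisfies the condition, then at most $l$ of its agents do (Theorem 5.5). For ARX(∞) models under feedback, with polynomially bounded signals and nondegenerate noise, (2) implies that the data of at most $l+1$ agents suffice (Theorem 5.6).

Several ingredients are borrowed. Estimation through residual correlation constraints appears in [9], [10], and predictable weights are used to remove feedback bias in [11]. We use the movement bound for Steiner points of nested convex sets [12]. The closest open-loop result is Li's characterization for deterministic designs in Hilbert space [13]. The necessity proof follows Sternby's Bayesian argument [14], and the counterexample adapts that of [2]; see also [15]. The number of distinct regulators needed for finite-order identifiability was studied in [16]. The main new step is Lemma 4.4.

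Section II formulates the problem, and Section III gives the algorithm. Section IV contains the assumptions and key lemmas, Section V the main results, and Section VI some concluding remarks.

## II. Problem Formulation

### A. Sequences and filters

All signals are real and vanish at negative times. Write
$$\langle x,x'\rangle_\tau=\sum_{k<\tau}x_k^\top x'_k,\qquad \|x\|_\tau^2=\langle x,x\rangle_\tau .$$
A filter $f=(f_q)_{q\ge0}$ acts by $(f*x)_k=\sum_q f_q^\top x_{k-q}$. We identify it with the series $f(\zeta)=\sum_qf_q\zeta^q$ and set $|f|_1=\sum_q\|f_q\|$. Thus $fg*x=f*(g*x)$ for scalar filters.

Let $X_\tau(\zeta)=\sum_{k<\tau}x_k\zeta^k$, and let $\mu$ be normalized arc length on the unit circle. Causality, Young's inequality and Parseval's identity give
$$\|f*x\|_\tau\le|f|_1\|x\|_\tau,\qquad \langle f*x,x'\rangle_\tau=\int fX_\tau\overline{X'_\tau}\,d\mu, \tag{3}$$
where the second formula is for scalar signals.

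Let $\mathcal E$ be the set of real scalar filters with exponentially decaying coefficients. These are analytic near the closed unit disc, so $\mathcal E$ is an integral domain. Its field of fractions is denoted by $\mathbb F$. The space $\mathcal E^d$ is the increasing union of the convex, $\ell^1$-compact sets
$$\mathcal K_R=\{f:\ \text{all entries of } f_q \text{ have modulus at most } Re^{-q/R},\ q\ge0\},\qquad R=1,2,\dots$$

Every nonzero $v\in\mathcal E$ factors as $v=\pi g$. Here $\pi=\prod_c(1-\bar c\zeta)$ is the real polynomial formed from the zeros of $v$ on the unit circle, with multiplicity, and $g\in\mathcal E$ has no zero there. We call $\pi$ the *circle factor* of $v$. The Laurent coefficients $\tilde g_j$ of $1/g$ on the circle satisfy $|\tilde g_j|\le C\rho^{|j|}$ for some $\rho\in(0,1)$. By Fubini's theorem, every signal $x$ of subexponential growth satisfies
$$x_k=\sum_{j\in\mathbb Z}\tilde g_j\,(g*x)_{k-j}. \tag{4}$$

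### B. Graph theory

There are $n$ agents, which communicate over digraphs $\mathcal G_t$, $t\ge1$. The set $\mathcal N_{i,t}$ consists of agent $i$ and the agents from which it receives at time $t$. No edge weights are used.

### C. Observation model

Agent $i$ has output $y_{k,i}\in\mathbb R^m$ and input $u_{k,i}\in\mathbb R^l$, related by
$$y_{k+1,i}=\sum_{q\ge0}\big(A_qy_{k-q,i}+B_qu_{k-q,i}\big)+w_{k+1,i},\qquad k\ge0. \tag{5}$$
The unknown coefficients $\Theta=(A_q,B_q)_{q\ge0}$ decay exponentially. Neither their size nor their decay rate is known. There are two cases.

**Example 2.1 (impulse response model).** It is known that $A_q=0$ for all $q$. Put $z_{k,i}=u_{k,i}$ and $d=l$. This covers every stable, strictly proper rational plant of unknown order with additive output noise.

**Example 2.2 (ARX(∞) model).** Both sequences are unknown. Put $z_{k,i}=\mathrm{col}(y_{k,i},u_{k,i})$ and $d=m+l$.

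The rows of (5) are estimated separately. We write any one of them as
$$\bar y_{k+1,i}=(\theta*z_i)_k+\bar w_{k+1,i},\qquad\theta\in\mathcal E^d. \tag{6}$$

Our excitation condition is
$$\sum_{i=1}^n\sum_{k\ge0}(v*u_i)_k^2=\infty\quad\text{for every nonzero } v\in\mathcal E^l. \tag{7}$$
For $l=1$ and inputs of subexponential growth, it is equivalent to
$$\lambda_{\min}(U_t(p))\to\infty\quad\text{for every fixed } p, \tag{8}$$
where
$$U_t(p)=\sum_{i=1}^n\sum_{k<t}(u_{k,i},\dots,u_{k-p+1,i})^\top(u_{k,i},\dots,u_{k-p+1,i}).$$
Indeed, if $v$ violates (7), then so does its circle factor, by (4). By compactness of the unit sphere, some nonzero polynomial of degree less than $p$ violates (7) exactly when $\lambda_{\min}(U_t(p))$ stays bounded.

## III. Distributed estimation algorithm

Each agent correlates its residuals with a countable family of scalar signals, called *instruments*. An instrument is produced by a *rule* $a$, which is specified by finitely many rational numbers. Encode its type, list lengths, numerators and denominators as a list of integers $(n_1,\dots,n_s)$, and put
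$$c_a=\sum_{j=1}^s\big(2+2\log(1+|n_j|)\big).$$
Since $\sum_{j\in\mathbb Z}e^{-2}(1+|j|)^{-2}<1/2$, we have
$$\sum_ae^{-c_a}\le1. \tag{9}$$
There are three types of rule. We drop the agent index while describing them.

**Type I.** For a polynomial filter $P\in\mathcal E^d$ with rational coefficients, set $\xi=P*z$.

**Type II** (used when $l=1$). The rule consists of:

- polynomials $P,Q$ with rational coefficients and $Q(0)\ne0$;
- a polynomial $\hat\pi$ given by $D+1$ rational coefficients;
- a rational $\eta\in(0,1]$ and an integer $K\ge1$.

Identify polynomials of degree at most $D$ with Euclidean $\mathbb R^{D+1}$, and define the decreasing compact sets
$$S_\tau=\Big\{\chi:\ \|\chi-\hat\pi\|\le\eta,\ \ \|\chi^2*u\|_\tau^2\le K,\ \ \max_{k<\tau}(\chi*u)_k^2\le K\Big\}. \tag{10}$$
The Steiner point of a nonempty compact convex set $\mathcal C$ with support function $h_{\mathcal C}$ is
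$$\mathrm{st}(\mathcal C)=(D+1)\int\omega\,h_{\mathcal C}(\omega)\,d\omega,$$
where $d\omega$ is the uniform probability on the unit sphere. It belongs to $\mathcal C$. Set
$$\chi_k=\mathrm{st}(\mathrm{conv}\,S_{k+1}),\qquad \xi_k=\big((P/Q)\chi_k^4*u\big)_k, \tag{11}$$
where $P/Q$ is expanded as a power series. If $S_{k+1}$ is empty, set $\xi_k=0$. Then $\xi_k$ is a Borel function of $u_0,\dots,u_k$.

For $\mathcal C'\subset\mathcal C$ we have $\|\mathrm{st}(\mathcal C)-\mathrm{st}(\mathcal C')\|\le(D+1)\int(h_{\mathcal C}-h_{\mathcal C'})\,d\omega$. Inside a ball of radius $\eta$ we have $0\le\int h_{\mathcal C}\,d\omega\le\eta$. Hence, as in [12],
$$\sum_k\|\chi_{k+1}-\chi_k\|\le(D+1)\eta \tag{12}$$
for as long as the sets are nonempty.

**Type III** (used only by open-loop agents, as defined in Section IV). The rule consists of positive integers $R,\Lambda$, a polynomial filter $P\in\mathcal E^l$ with rational coefficients, and a rational $\eta>0$, such that
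$$\mathcal B=\{f\in\mathcal K_R:|f-P|_1\le\eta\}\subset\mathcal E^l$$
is nonempty. Let $\tau_a$ be the first $\tau$ with $\min_{f\in\mathcal B}\|f*u\|_\tau^2\ge\Lambda$. On $[0,\tau_a)$, let $\xi$ be the minimizing signal $f*u$, and let $\xi=0$ afterwards. If $\tau_a=\infty$, set $\xi=0$.

A *test* is a pair $(a,\tau)$. All horizons $\tau\ge1$ are allowed for Types I and II, and only $\tau=\tau_a<\infty$ for Type III. Put
$$\beta_a(x)=\sqrt{(1+x)\big(c_a+\log(1+x)\big)}.$$
The local cost of agent $i$ is the following maximum over its tests, taken as zero if there are none:
$$J_{t,i}(\vartheta)=\max_{c_a\le\log t,\ \tau\le t}\ \frac{\big|\sum_{k<\tau}\xi^a_{k,i}\big(\bar y_{k+1,i}-(\vartheta*z_i)_k\big)\big|}{\beta_a(\|\xi_i^a\|_\tau^2)}. \tag{13}$$

**Algorithm 1.** Start with $\sigma_{0,i}=0$. At each time $t\ge1$, agent $i$ performs two steps.

*Step 1.* Combine the costs:
$$\sigma_{t,i}=\max\Big\{J_{t,i},\ \max_{j\in\mathcal N_{i,t}}\sigma_{t-1,j}\Big\}.$$

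*Step 2.* Find the smallest positive integer $R$ for which $\{\vartheta\in\mathcal K_R:\sigma_{t,i}(\vartheta)\le R\}$ is nonempty. Output its element $\hat\theta_{t,i}$ of least $\ell^2$ norm.

By (9), $\sigma_{t,i}$ involves at most $nt^2$ tests. It depends only on the first $t$ lags, so Step 2 consists of finite quadratic programs. The estimates of all rows together form $\hat\Theta_{t,i}$.

## IV. Preliminary

### A. Assumptions

**Assumption 4.1.** The edges that occur in infinitely many $\mathcal G_t$ form a strongly connected digraph.

**Assumption 4.2.** The signals $y_{k,i},u_{k,i}$ are adapted to a filtration $\{\mathscr F_k\}$. For some unknown constant $s$ and all $b\in\mathbb R^m$,
$$\mathbb E[\exp(b^\top w_{k+1,i})\mid\mathscr F_k]\le\exp(s^2\|b\|^2/2).$$

**Assumption 4.3.** For every $i$, $\log(1+\|u_{k,i}\|)=o(k)$ a.s.

Agent $i$ is *open-loop* if its entire input sequence is $\mathscr F_0$-measurable. It is *regular* if, almost surely, $\|z_i\|_t$ grows at most polynomially and
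$$\liminf_{t\to\infty} t^{-1}\lambda_{\min}\Big(\sum_{k=1}^tw_{k,i}w_{k,i}^\top\Big)>0.$$

**Assumption 4.4.** In the ARX(∞) case, at least one agent is open-loop and regular. Nothing is required in the impulse response case.

**Remark 4.1.** Assumption 4.1 is weaker than the joint connectivity and balance conditions of [7]. Assumption 4.2 permits any causal feedback, including unknown, nonlinear and time-varying laws that couple the agents. Open-loop inputs include deterministic inputs, in particular the zero input.

### B. Key Lemmas

**Lemma 4.1.** Under Assumption 4.2, let $\{\xi^a\}$ be any family of adapted scalar signals indexed by rules. Then, for every agent $i$,
$$\sup_{a,\tau}\frac{\big|\sum_{k<\tau}\xi_k^a\bar w_{k+1,i}\big|}{\beta_a(\|\xi^a\|_\tau^2)}<\infty\quad\text{a.s.}$$

*Proof.* The scalar case of [17, Theorem 1] states that, for adapted $\xi$, with probability at least $1-\delta$,
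$$\Big(\sum_{k<\tau}\xi_k\bar w_{k+1,i}\Big)^2\le s^2(1+\|\xi\|_\tau^2)\big(\log(1+\|\xi\|_\tau^2)+2\log(1/\delta)\big)\quad\text{for all }\tau.$$
Apply it to $\xi^a$ with $\delta e^{-c_a}$ in place of $\delta$. Sum using (9), and let $\delta\downarrow0$. ∎

On a given sample path, call $v\in\mathcal E^d$ *undetected by agent $i$* if there is $C_v<\infty$ such that
$$|\langle\xi_i^a,v*z_i\rangle_\tau|\le C_v\,\beta_a(\|\xi_i^a\|_\tau^2)\quad\text{for all its tests }(a,\tau). \tag{14}$$

**Lemma 4.2.** Under Assumptions 4.1 and 4.2, the following holds almost surely. If $v=0$ is the only filter undetected by all agents, then $\hat\Theta_{t,i}\to\Theta$ in $\ell^1$ for every $i$.

*Proof.* Fix a row. All instruments are adapted, those of Type III being $\mathscr F_0$-measurable. By Lemma 4.1, there is a random integer $R^*$ with $\theta\in\mathcal K_{R^*}$ and $\sigma_{t,i}(\theta)\le R^*$ for all $t,i$. Hence $\hat\theta_{t,i}\in\mathcal K_{R^*}$ and $\sigma_{t,i}(\hat\theta_{t,i})\le R^*$.

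By Assumption 4.1, each test of each agent enters $\sigma_{t,i}$ for all large $t$. Every $\ell^1$ limit point $\vartheta$ of the estimates therefore makes every ratio in (13) at most $R^*$. Subtracting the corresponding sums for $\theta$ shows that $\vartheta-\theta$ satisfies (14) at all agents, with constant $2R^*$. Thus $\vartheta=\theta$, and compactness gives convergence. ∎

**Lemma 4.3.** Consider the ARX(∞) model under Assumption 4.2, and let agent $i$ be regular. Almost surely, the following hold for all $v=(v^y,v^u)\in\mathcal E^m\times\mathcal E^l$.

(i) If $v$ is undetected by agent $i$, then $\|v*z_i\|_t=O(\log t)$.

(ii) If $\|v*z_i\|_t=O(\log t)$, and either the agent is open-loop or $v^u=0$, then $v^y=0$.

The proof is in Appendix A. The next lemma is purely deterministic, and is proved in Appendix B.

**Lemma 4.4.** Let $u$ be a scalar signal of subexponential growth, and let $v\in\mathcal E$ be nonzero with circle factor $\pi$. Suppose that
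$$|\langle\xi^a,v*u\rangle_\tau|\le C_v\,\beta_a(\|\xi^a\|_\tau^2)$$
for all Type II rules $a$ and all $\tau$. Then $\pi^2*u\in\ell^2$.

**Remark 4.2.** The filter $v$ may depend on the whole sample path, so $v*u$ itself is not a valid instrument. Approximating $v$ by a fixed filter has a cost that grows with the input energy, which is the source of the logarithm in Lemma 4.3(i). A Type II rule instead finds the fine digits of $\pi$ from the observed input. Taking the fourth power makes the resulting error proportional to the total movement (12), whatever the input energy.

For an $\mathcal E$-submodule $M\subset\mathcal E^d$, its span over $\mathbb F$ is $\mathbb FM=\{v/g:v\in M,\ 0\ne g\in\mathcal E\}$.

**Lemma 4.5.** Let $M_1,\dots,M_n$ be submodules of $\mathcal E^d$ with $\bigcap_iM_i=\{0\}$. Then $\bigcap_i\mathbb FM_i=\{0\}$. Moreover, some subfamily of at most $\min\{d,\,1+\dim\mathbb FM_1\}$ modules has zero intersection.

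*Proof.* Suppose $x=v_i/g_i$ with $v_i\in M_i$ for every $i$. Then $g_1\cdots g_nx$ belongs to every $M_i$, so $x=0$.

Now start from $\mathbb F^d$, or from $\mathbb FM_1$. While the current subspace is nonzero, some $\mathbb FM_i$ does not contain it. Intersecting with that subspace lowers the dimension by at least one. ∎

## V. Main Results

### A. Parameter convergence

**Theorem 5.1 (one input, arbitrary feedback).** Let $l=1$, and let Assumptions 4.1–4.4 hold. Almost surely on the event (8), Algorithm 1 satisfies
$$\hat\Theta_{t,i}\to\Theta\quad\text{in }\ell^1,\qquad i=1,\dots,n.$$

*Proof.* Let $v$ be undetected by all agents. In the ARX(∞) case, Lemma 4.3 at the regular open-loop agent gives $v^y=0$. In both cases, therefore, $v*z_i=v^u*u_i$ for all $i$, where $v^u\in\mathcal E$ is the input part of $v$.

If $v^u\ne0$, let $\pi$ be its circle factor. Lemma 4.4 gives $\pi^2*u_i\in\ell^2$ for every $i$. This contradicts (8) with $p=2\deg\pi+1$. Hence $v=0$, and Lemma 4.2 applies. ∎

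**Corollary 5.1.** Consider a single-input impulse response known to have at most $p$ taps, under Assumptions 4.1–4.3. Restrict Step 2 to such filters. Then the estimates converge almost surely on the event
$$\lambda_{\min}(U_t(2p-1))\to\infty.$$

*Proof.* The differences $\vartheta-\theta$ in Lemma 4.2 now have degree at most $p-1$. Thus $\deg\pi^2\le2p-2$ in the preceding proof. ∎

**Remark 5.1.** Let $u_k=1\pm j^{-1/2}$ when $k=2^j$, $j\ge1$, and $u_k=1$ otherwise. The signs may be chosen by feedback. For a polynomial $f\ne0$, the energy $\|f*u\|_t^2$ has order $t$ if $f(1)\ne0$, and order $\log\log t$ if $f(1)=0$. Hence (8) holds, while (2) fails and (1) fails at every order $p\ge2$.

**Theorem 5.2 (several inputs, open loop).** Let $l\ge1$, let all agents be open-loop, and let Assumptions 4.1, 4.2 and 4.4 hold. Almost surely on the event (7), $\hat\Theta_{t,i}\to\Theta$ in $\ell^1$ for every $i$.

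*Proof.* As before, a filter undetected by all agents has only an input part $v\in\mathcal E^l$. By (3),
$$M_i=\{f\in\mathcal E^l:f*u_i\in\ell^2\} \tag{15}$$
is a module. Condition (7) says that $\bigcap_iM_i=\{0\}$.

Fix $i$ and a Type III set $\mathcal B$ containing $v$. Suppose that $\tau_a<\infty$ for the rule with this set and level $\Lambda$, and put $x=\|\xi^a\|_{\tau_a}^2\ge\Lambda$. Since $\xi^a$ is the point of least norm in a convex set containing the restriction of $v*u_i$ to $[0,\tau_a)$,
$$x\le\langle\xi^a,v*u_i\rangle_{\tau_a}\le C_v\sqrt{(1+x)\big(C_{\mathcal B}+3\log(1+x)\big)}.$$
This is impossible for large $\Lambda$.

For such a $\Lambda$, the decreasing compact sets $\{f\in\mathcal B:\|f*u_i\|_\tau^2\le\Lambda\}$ are therefore all nonempty. Hence $\mathcal B$ meets $M_i$. Since $\mathcal B$ can be arbitrarily small, $v$ lies in the $\ell^1$ closure of $M_i$.

The subspace $\mathbb FM_i$ is defined by finitely many equations $c(\zeta)^\top f(\zeta)=0$. After clearing denominators we have $c\in\mathcal E^l$, so these equations are preserved under $\ell^1$ limits. Thus $v\in\mathbb FM_i$ for every $i$. Lemma 4.5 gives $v=0$, and Lemma 4.2 completes the proof. ∎

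### B. Necessity of the conditions

In this subsection the noises are independent $N(0,I_m)$ vectors and $y_{0,i}=0$. An estimator may use all data of the network, and may know how the inputs are generated. Convergence is understood coordinatewise. For $v\in\mathcal E^l$, let $\Theta^v$ be the plant obtained by adding $v$ to the input coefficients in the first row of $\Theta$.

**Theorem 5.3.** Fix any plant $\Theta$ and any estimator.

(i) Suppose that the inputs are deterministic and that $v\ne0$ violates (7). Then the estimator cannot be strongly consistent at both $\Theta$ and $\Theta^v$.

(ii) Let $l=1$, and fix any causal, possibly randomized, feedback law. Let $X_q\sim N(0,4^{-q})$, $q\ge0$, be independent. For almost every $X$, under the plant $\Theta^X$,
$$\mathbb P\big(\text{(8) fails and the estimator converges to }\Theta^X\big)=0.$$

*Proof.* (i) The outputs are in one-to-one measurable correspondence with the residuals computed from $\Theta$. These residuals are standard Gaussian under $\Theta$. Under $\Theta^v$ they are shifted by a deterministic $\ell^2$ sequence. The two laws are equivalent by Kakutani's theorem, so the estimator cannot have different constant almost sure limits under them.

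(ii) Note that $X\in\mathcal E$ a.s. Work under the joint law of $X$ and the data, and fix positive integers $p,\Lambda$. Condition on $(X_q)_{q\ge p}$, on all auxiliary randomness, and on the data up to time $t$. By Bayes' formula, $(X_0,\dots,X_{p-1})$ is then Gaussian with precision matrix
$$\mathrm{diag}(1,4,\dots,4^{p-1})+U_t(p).$$

If $\lambda_{\min}(U_t(p))\le\Lambda$, this law has variance at least $(4^p+\Lambda)^{-1}$ in some direction. Every ball of radius $\varepsilon$ then has conditional probability at most $\varepsilon\sqrt{4^p+\Lambda}$. Centre the ball at the current estimate of these coordinates. Fatou's lemma gives
$$\mathbb P\Big(\sup_t\lambda_{\min}(U_t(p))\le\Lambda,\ \text{the estimator converges to }\Theta^X\Big)\le\varepsilon\sqrt{4^p+\Lambda}.$$
Let $\varepsilon\downarrow0$, take the union over $p,\Lambda$, and apply Fubini's theorem. ∎

**Remark 5.2.** An exceptional set is unavoidable in (ii), since a constant estimator is correct at one plant. Theorem 5.1 has no exceptional plants.

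**Theorem 5.4.** For the impulse response model with $n=m=1$ and $l=2$, there are a feedback law and a family of one-tap plants with the following properties. Under every plant in the family, the input is bounded and satisfies (7) almost surely. No estimator is strongly consistent on the whole family.

*Proof.* For $j\ge1$, put $Y_j=y_{j^2+1}$ and $\gamma_j=(Y_1+\dots+Y_{j-1})/j$. Let $u_{j^2}=(\gamma_j,1)^\top$, and let $u_k=0$ at all other times. The family consists of $B_0=(1,0)$ and $B_0=(0,x)$, $x\in\mathbb R$.

Under $(0,x)$ we have $\gamma_j-x=(W_{j-1}-x)/j$, where $W$ is a standard Gaussian random walk. Hence $\gamma_j\to x$. Diagonalizing the covariance matrix gives
$$\mathbb E\exp\Big(-\sum_{j\le J}\frac{W_{j-1}^2}{j^2}\Big)\le\Big(1+2\sum_{j\le J}\frac{j-1}{j^2}\Big)^{-1/2}\to0.$$
Thus $\sum_j(\gamma_j-x)^2=\infty$ a.s.

Let $v\in\mathcal E^2$ have a nonzero coefficient $v_q=(b,b')^\top$. Up to a term exponentially small in $j$, $(v*u)_{j^2+q}$ equals $b\gamma_j+b'$. This sequence is not square summable, whether or not $bx+b'$ vanishes. So (7) holds.

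Now mix these plants over $x\sim N(0,1)$. Given $Y_1,\dots,Y_{j-1}$, the law of $x$ is $N(\gamma_j,1/j)$. Hence the variables $Y_j-\gamma_j$ are independent $N(0,1+1/j)$. Under $(1,0)$ they are independent $N(0,1)$. They determine $(Y_j)$, and the remaining outputs are independent pure noise in both cases.

Since $\sum_jj^{-2}<\infty$, the two laws are equivalent by Kakutani's theorem. Boundedness and (7) therefore hold under $(1,0)$ as well. If an estimator is consistent at every $(0,x)$, its first coordinate tends to zero under the mixture. It then also tends to zero under $(1,0)$, where the true value is one. ∎

### C. The cooperative effect

**Theorem 5.5.** For arbitrary input sequences, (7) holds for the network if and only if it holds for some set of at most $l$ agents. The number $l$ cannot be reduced.

*Proof.* Apply Lemma 4.5 to the modules (15); the converse is immediate. For sharpness, let agent $i\le l$ apply the signal of Remark 5.1 to channel $i$, and zero to the other channels. These $l$ agents satisfy (7), and no proper subset does. ∎

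**Theorem 5.6.** Consider the ARX(∞) model under arbitrary feedback, with Assumptions 4.1 and 4.2 and all agents regular. Almost surely on the event (2), Algorithm 1 converges to $\Theta$ in $\ell^1$. Moreover, there is a possibly random set of at most $l+1$ agents whose data alone give this convergence, over any graph sequence on that set satisfying Assumption 4.1.

*Proof.* By (3), the sets $M_i'=\{v\in\mathcal E^d:\|v*z_i\|_t=O(\log t)\}$ are modules. For $v\ne0$, the part of $v$ beyond its first $p_t$ entries is smaller than every power of $1/t$. Polynomial growth therefore gives
$$\sum_i\|v*z_i\|_t^2\ge c\,\lambda_{\min}(G_t(p_t))-o(1)$$
for some $c>0$ and all large $t$. Since $p_t/\log t\to\infty$, (2) implies $\bigcap_iM_i'=\{0\}$.

By Lemma 4.3(ii), $\mathbb FM_1'$ meets $\mathbb F^m\times\{0\}$ only at zero. Hence $\dim\mathbb FM_1'\le l$, and Lemma 4.5 selects at most $l+1$ modules with zero intersection. By Lemma 4.3(i), no nonzero filter is undetected by all the selected agents. Lemma 4.2 holds on a single event of probability one for all subsets of agents, and gives both conclusions. ∎

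**Remark 5.3.** For a single-input impulse response, Theorems 5.1 and 5.5 show that whenever the network satisfies (8), some agent can recover the model alone. This concerns convergence, and says nothing about its speed.

For ARX models, cooperation can be essential even with one input. Take $y_{k+1}=ay_k+bu_k+w_{k+1}$ with Gaussian noise, $|a|<1$ and $|a+b|<1$. An agent with $u=0$ learns only $a$, and an agent with $u=y$ learns only $a+b$. Together they satisfy Theorem 5.1. The second agent alone satisfies (8), so Assumption 4.4 cannot simply be dropped.

## VI. Concluding Remarks

For exponentially decaying single-input impulse responses, with sub-Gaussian noise and subexponential inputs, feedback requires no excitation beyond divergence at each fixed order. With Gaussian noise, no estimator can do with less, apart from a null set of plants. One regular open-loop agent extends the conclusion to single-input ARX(∞) models. With several inputs, the corresponding condition remains sufficient in open loop but not under feedback.

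We have not obtained convergence rates, and Algorithm 1 is not designed for computational efficiency. We also do not know whether an analogue of Theorem 5.1 holds for polynomially decaying coefficients. The proof uses the fact that a nonzero filter in $\mathcal E$ has finitely many zeros on the unit circle, each of finite order.

## Appendix A. Proof of Lemma 4.3

Drop the agent index. For any $f\in\mathcal E^d$ and fixed $A>0$, keep $O(\log t)$ coefficients of $f$ and round them to $O(\log t)$ binary digits. This gives a Type I rule $P$ with
$$|f-P|_1\le t^{-A},\qquad c_P=O(\log^2t). \tag{16}$$

(i) Put $e=v*z$. Apply (16) to $v$, with $A$ so large that $\xi=P*z$ satisfies $\|\xi-e\|_t\le1$ for large $t$. Then (14) gives
$$\|e\|_t^2-\|e\|_t\le\langle\xi,e\rangle_t\le C(1+\|e\|_t)\log t.$$
Hence $\|e\|_t=O(\log t)$.

(ii) Suppose that $v^y\ne0$, and let $b=v^y_{q_0}$ be its first nonzero coefficient. If the agent is open-loop, put $\tilde z_k=\mathrm{col}(y_k,u_{k+q_0+1})$ for $k\ge0$. Otherwise $v^u=0$, and we put $\tilde z=z$. In both cases $\tilde z$ is adapted. Substituting (5) for $y_{k+1}$ gives
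$$(v*z)_{k+q_0+1}=b^\top w_{k+1}+(f*\tilde z)_k+\varepsilon_k,$$
where $f\in\mathcal E^d$. The term $\varepsilon_k$ accounts for finitely many initial inputs and decays exponentially.

Apply Lemma 4.1 to the families $\{P*\tilde z\}$, for every $q_0$ and every noise component. The resulting event of probability one does not depend on $v$. By (5), the noise has polynomial growth. Thus (16) with large $A$ yields
$$\Big|\sum_{k<t}(f*\tilde z)_k\,b^\top w_{k+1}\Big|\le C(1+\|f*\tilde z\|_t)\log t.$$
Expanding the square, we obtain
$$\sum_{k<t}\big(b^\top w_{k+1}+(f*\tilde z)_k\big)^2\ge\sum_{k<t}(b^\top w_{k+1})^2-O(\log^2t).$$
By regularity, the right side grows at least linearly. This contradicts $\|v*z\|_t=O(\log t)$. ∎

## Appendix B. Proof of Lemma 4.4

We first show that the bounds on squares in (10) control mixed products.

**Lemma B.1.** Suppose that all elements of $S_\tau$ have $\ell^1$ norm at most $H$. There is $C=C(D,H)$ such that, for all $\phi_1,\dots,\phi_4\in\mathrm{conv}\,S_\tau$ and all summable filters $f,g$,
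$$\|\phi_1\phi_2*u\|_\tau\le C\sqrt K, \tag{17}$$
$$|\langle f\phi_1\phi_2\phi_3*u,\ g\phi_4*u\rangle_\tau|\le C|f|_1|g|_1K. \tag{18}$$

*Proof.* Both left sides are convex in each $\phi_j$, so we may assume $\phi_j\in S_\tau$. Put $T_j(\zeta)=\sum_{k<\tau}(\phi_j*u)_k\zeta^k$.

The coefficients of $\phi_iT_j$ agree with $\phi_i\phi_j*u$ on $[0,\tau)$. There are at most $D$ further nonzero coefficients, each bounded by $H\sqrt K$. In particular,
$$\int|\phi_jT_j|^2d\mu\le(1+DH^2)K.$$
By Parseval's identity and the Cauchy–Schwarz inequality,
$$\begin{aligned}\|\phi_1\phi_2*u\|_\tau^2&\le\Big|\int\phi_2T_1\,\overline{\phi_1T_2}\,d\mu\Big|+DH^2K\\&\le\int|\phi_1T_1|\,|\phi_2T_2|\,d\mu+DH^2K\le(1+2DH^2)K.\end{aligned}$$
This proves (17).

Next put $x=g\phi_4*u$. By (3), the left side of (18) is at most
$$|f|_1\,\|\phi_1\phi_2*u\|_\tau\Big(\int|\phi_3X_\tau|^2d\mu\Big)^{1/2}.$$
The coefficients of $\phi_3X_\tau$ agree with $g\phi_3\phi_4*u$ on $[0,\tau)$. At most $D$ further coefficients are nonzero, and each is bounded by $H|g|_1\sqrt K$. Two applications of (17) give (18). ∎

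*Proof of Lemma 4.4.* Write $v=\pi g$, $D=\deg\pi$, $e=v*u$, and $E_\tau(\zeta)=\sum_{k<\tau}e_k\zeta^k$. Constants below may depend on $v$ and $C_v$, but not on $t$, $\tau$ or $\lambda$.

**Step 1: a weighted energy.** If $D>0$, let $Z$ be the set of distinct zeros of $\pi$, and define
$$\pi_0=\prod_{c\in Z}(1-\bar c\zeta),\qquad\kappa=\pi_0\sum_{c\in Z}\frac1{1-\bar c\zeta},\qquad\psi=\frac{\pi_0}{\kappa}.$$
If $D=0$, put $\pi_0=\kappa=\psi=1$.

Both $\pi_0$ and $\kappa$ are real polynomials. On the closed unit disc away from $Z$, each summand above has real part at least $1/2$. Also $\kappa(c)\ne0$ for $c\in Z$. Hence $\kappa$ has no zero in the closed disc, and there
$$\operatorname{Re}\psi\ge0,\qquad|\psi|\le2.$$
The zeros of $\psi$ are simple and are exactly those of $\pi$. On the circle, therefore, $|\pi|^2\le C|\psi|^{1/2}$ and $\int|\psi|^{-1/2}d\mu<\infty$.

Define
$$\Psi_\tau=\int|\psi|^{1/2}|E_\tau|^2d\mu.$$
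For $k<\tau$ we have $|e_k|\le\int|E_\tau|\,d\mu$. The Cauchy–Schwarz inequality and Parseval's identity now give
$$\max_{k<\tau}e_k^2+\|\pi*e\|_\tau^2\le C\Psi_\tau. \tag{19}$$
If $\Psi_\tau$ is bounded, then $g*(\pi^2*u)=\pi*e\in\ell^2$, and (4) proves the lemma. Suppose instead that it is unbounded.

**Step 2: choice of a horizon.** The sequence $\Psi_\tau$ grows subexponentially. Take $\rho$ from (4). Given $t_0$, choose $t\ge t_0$ to maximize $\rho^t\Psi_t$. Then
$$\Psi_t\ge\Psi_{t_0},\qquad\Psi_{t+j}\le\rho^{-j}\Psi_t\quad(j\ge0).$$
Thus $\Psi_t$ can be made arbitrarily large. Applying (4) to $\pi*u$ and to $\pi^2*u$, and using (19), we get
$$\max_{k<t}|(\pi*u)_k|+\|\pi^2*u\|_t\le C\sum_{j\ge0}\rho^j\Psi_{t+j}^{1/2}\le(C_1\Psi_t)^{1/2},$$
where we take $C_1\ge1$. Assume $\Psi_t\ge3$, and put $K=\lceil C_1\Psi_t\rceil$. Then $\pi$ satisfies the last two inequalities in (10) for every $\tau\le t$.

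**Step 3: a family of notch filters.** Let $r=3D+1$. For $0<\lambda<1$, define
$$Q_\lambda=\big((1-\lambda)\pi_0+\lambda\kappa\big)^r,\qquad F_\lambda=\frac{\pi_0^r}{Q_\lambda}=\Big(\frac{\psi}{(1-\lambda)\psi+\lambda}\Big)^r.$$
On the closed disc,
$$|(1-\lambda)\psi+\lambda|\ge\max\{\lambda,(1-\lambda)|\psi|\}\ge\max\{\lambda,|\psi|/3\}.$$
Consequently $|F_\lambda|\le\min\{3,|\psi|/\lambda\}^r$, and so $|F_\lambda|^2\le C(|\psi|/\lambda)^{1/2}$. This gives
$$\|F_\lambda*e\|_t^2\le C\lambda^{-1/2}\Psi_t. \tag{20}$$

Also $|Q_\lambda|\ge c\lambda^r$ on the closed disc, and the degree and coefficients of $Q_\lambda$ are bounded. The Cauchy–Schwarz inequality gives $|f|_1\le\max|f|+2\max|f'|$ for $f\in\mathcal E$, with maxima over the circle. Hence
$$|1/Q_\lambda|_1\le C\lambda^{-2r}.$$

Since $\pi^3$ divides $\pi_0^r$, the filter $g_0=g\pi_0^r/\pi^3$ belongs to $\mathcal E$. With $h_\lambda=g_0/Q_\lambda$ we have
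$$h_\lambda\pi^4*u=F_\lambda*e. \tag{21}$$

**Step 4: approximation by an instrument.** Let $J=\lceil C_2\log(K/\lambda)\rceil$ and $\eta=2^{-J}$, where $C_2$ is a large constant. By truncating and rounding, choose polynomials $P,Q,\hat\pi$ with rational coefficients such that
$$|P-g_0|_1\le\eta,\qquad|Q-Q_\lambda|_1\le\eta,\qquad\|\hat\pi-\pi\|\le\eta.$$
This requires $O(J)$ coefficients of $O(J)$ binary digits each. For large $C_2$, a Neumann series shows that $Q$ is invertible among summable filters, and that $h=P/Q$ satisfies
$$|h|_1\le C\lambda^{-2r},\qquad|h-h_\lambda|_1\le C\eta\lambda^{-4r}. \tag{22}$$

Consider the Type II rule $a=(P,Q,\hat\pi,\eta,K)$, with instrument $\xi$. It has $c_a=O(J^2)$. By Step 2, $\pi\in S_\tau$ for all $\tau\le t$. Lemma B.1 applies with $H=|\pi|_1+2\sqrt{D+1}$.

Let $\chi_0,\dots,\chi_{t-1}$ be as in (11), and for this argument put $\chi_t=\pi$. For $1\le\tau\le t$, both $\chi_{\tau-1}$ and $\chi_\tau$ lie in $\mathrm{conv}\,S_\tau$. Write $\Delta_\tau=\chi_{\tau-1}-\chi_\tau$. By (12) and $\|\Delta_t\|\le2\eta$,
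$$\sum_{\tau=1}^t|\Delta_\tau|_1\le C\eta.$$
Telescoping $\chi_k^4-\pi^4$ and using (21), we obtain on $[0,t)$
$$\xi-F_\lambda*e=(h-h_\lambda)\pi^4*u+\sum_{\tau=1}^t\mathbf 1_{[0,\tau)}\sum_{j=0}^3\big(h\Delta_\tau\,\chi_{\tau-1}^{\,j}\chi_\tau^{\,3-j}*u\big).$$

Each term of the double sum contains three factors from $\mathrm{conv}\,S_\tau$, and $e=g\pi*u$ with $\pi\in S_\tau$. Apply (17) and (18) to that term at horizon $\tau$, and to the first term at horizon $t$. By (22),
$$\|\xi-F_\lambda*e\|_t\le C\eta\lambda^{-4r}\sqrt K,\qquad|\langle\xi-F_\lambda*e,\ e\rangle_t|\le C\eta\lambda^{-4r}K.$$
These constants do not depend on $C_2$, so both bounds are at most $1$ when $C_2$ is large.

By (20), $1+\|\xi\|_t^2\le C\lambda^{-1/2}\Psi_t$. The hypothesis for the test $(a,t)$ therefore yields
$$|\langle F_\lambda*e,e\rangle_t|\le C\lambda^{-1/4}\Psi_t^{1/2}\log(K/\lambda),\qquad0<\lambda<1. \tag{23}$$

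**Step 5: averaging the notch filters.** Let $\nu$ be the probability measure on $(0,1)$ with density proportional to $\lambda^{-1/2}(1-\lambda)^{r-3/2}$. For $x>0$, scaling gives
$$\int_0^\infty\Big(\frac{x}{x+\delta}\Big)^r\delta^{-1/2}d\delta=x^{1/2}\int_0^\infty(1+\delta)^{-r}\delta^{-1/2}d\delta.$$
By analytic continuation, this holds for $x\in\mathbb C\setminus(-\infty,0]$, with the principal square root. Substituting $\delta=\lambda/(1-\lambda)$ and $x=\psi(\zeta)$ gives
$$\int_0^1F_\lambda\,d\nu(\lambda)=\psi^{1/2}.$$
At the zeros of $\psi$, both sides vanish.

Since $\operatorname{Re}\psi\ge0$, we have $\operatorname{Re}\psi^{1/2}\ge|\psi|^{1/2}/\sqrt2$. By (3), Fubini's theorem and (23),
$$\frac{\Psi_t}{\sqrt2}\le\int_0^1\langle F_\lambda*e,e\rangle_t\,d\nu(\lambda)\le C\Psi_t^{1/2}\log K.$$
The last integral converges because $\lambda^{-3/4}\log(1/\lambda)$ is integrable at zero.

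Since $K=\lceil C_1\Psi_t\rceil$, this is impossible for large $\Psi_t$. Hence $\Psi_\tau$ is bounded, and Step 1 completes the proof. ∎
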